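\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Exact $k$-d trees for distributed data in a single pass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every median in a canonical $k$-d tree depends on the medians above it, which makes the tree hard to build from distributed data. Chakravorty, Cleveland and Wolfe showed that one pass over $n$ i.i.d.\ observations gives splits that are asymptotically balanced. We show that one pass gives the canonical tree itself, provided that the data are divided among machines without regard to their values. For a tree with $L$ leaves and failure probability $\delta$, a mergeable summary of $O(L\sqrt{n\log(1/\delta)})$ observations suffices in every dimension and for every distribution, and this order is optimal. If each split may be off by $\Delta\le\sqrt n$ observations and $L\le\sqrt n$, the optimal size in fixed dimension is $L\sqrt n/\Delta$ up to logarithmic factors. Earlier mergeable summaries need $n/\Delta$.
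\end{abstract}

\section{Introduction}\label{sec:intro}

Nearest neighbor search, local regression and the spatial partitioning of large data sets all begin by dividing a point cloud into cells of equal count. The $k$-d tree \citep{Bentley1975} does this by cutting each cell at the median of one coordinate. The cuts at one level determine which observations enter the medians at the next. A direct distributed construction therefore returns to the data at every level; see \citet{Brown2015} for a map-reduce version.

\citet{CCW2022} proposed reading the data only once. They accumulate $(2J+1)^p$ trigonometric sums of the $p$-dimensional observations and solve for approximate medians afterwards. Their main results (Theorems 3.6 and 3.7) concern i.i.d.\ observations from an absolutely continuous law. If first $n\to\infty$ and then $J\to\infty$, the number of observations by which a split is off, divided by $n$, tends to zero. No rate is given.

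Quantitative guarantees are available by other means. Cuts taken from a random sample \citep{Agarwal2016,Men2025} are off by about $\Delta$ observations when the sample has size $(n/\Delta)^2$. The best one-pass mergeable bound we know of is $n/\Delta$ times logarithmic factors. It comes from summaries that approximate the count of every box \citep{Bagchi2007,Agarwal2013}, or in one dimension every rank \citep{KLL2016}. For boxes the logarithms are governed by a discrepancy bound of \citet{Nikolov2017}, recently shown to be sharp \citep{Wei2026,Wengiel2026,Lei2026}. The factor $n/\Delta$ is unavoidable when all boxes are approximated, so these methods give the exact tree only by keeping essentially all the data.

More is known for one median in one sequential stream in random order. \citet{MP1980} found it exactly by keeping a window of order $\sqrt n$ observations and counting the rest. \citet{GM2009} and \citet{MV2012} approximated it in very small space, using earlier parts of the stream to guide later ones. Keeping only the observations near a likely cut is also the idea of \citet{FR1975} and of the two-scan decision tree algorithm of \citet{Gehrke1999}. We build on this idea. The difficulty in our setting is that the cell in which a median is sought is itself unknown until all machines have finished.

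This article shows that the canonical tree with $L$ leaves can be recovered exactly, in one pass, from mergeable summaries of order $L\sqrt n$. For approximate splits it improves the bound $n/\Delta$ by the factor $\sqrt n/L$, up to logarithms. Both results come with matching lower bounds. Section \ref{sec:intuition} explains the idea and section \ref{sec:main} states the results. Section \ref{sec:algorithm} gives the constructions, including a multi-pass version for arbitrary data. Section \ref{sec:performance} compares costs, and section \ref{sec:disc} discusses limitations. Proofs are in the appendices.

\section{Intuition underlying exact construction in one pass}\label{sec:intuition}

Let $X=(x_1,\dots,x_n)$ be points of $\R^p$, no two of which share a coordinate value. Our constructions use only comparisons, so ties can be broken by giving each observation an independent uniform tag. Fix a depth $D\ge1$ with $L=2^D\le n$. Nodes are binary strings $v$ of length $|v|\le D$, leaves are denoted by $\ell$, and $\bar w$ is the sibling of a node $w$. Each internal node $v$ has a key coordinate fixed in advance, for instance cyclically, and $x[v]$ denotes that coordinate of $x$. A box is a product of intervals, and $\log$ is the natural logarithm.

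A choice of cuts $\hat c_v$ defines cells
\[
\hat R_\emptyset=\R^p,\qquad \hat R_{v0}=\{x\in\hat R_v: x[v]\le\hat c_v\},\qquad \hat R_{v1}=\hat R_v\setminus\hat R_{v0},
\]
with counts $\hat n_v=|X\cap\hat R_v|$. The \emph{imbalance} of the tree is $\max_{|v|<D}|\hat n_{v0}-\hat n_v/2|$. We drop the hats for the \emph{canonical tree}, in which $c_v$ is the $\lceil n_v/2\rceil$th smallest key in $X\cap R_v$. Each $n_v$ is then $n2^{-|v|}$ rounded up or down.

A one-pass distributed computation follows a \emph{schedule}, which is a binary tree whose leaves are the indices $1,\dots,n$. Each node of the schedule stands for a \emph{block} of observations. The summary of a block is computed from the summaries of its two children, and the output is computed from the summary at the root. This covers any number of machines, with any loads and any order of reduction.

Consider a block of $m$ observations. Suppose we know only that each canonical cell of depth $d$ contains at most $m2^{-d}+t_d$ of them. The right child of the root then holds at most $m/2+t_1$. If we set aside that many observations with the largest keys, the others must lie in the left child, wherever the cut turns out to be. From these we set aside the $m/4+t_2$ with the largest values of the next key, and the rest must lie in $R_{00}$. Following any path down to a leaf, we are left with at least
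\[
m-\sum_{d=1}^D(m2^{-d}+t_d)=\frac mL-\sum_{d=1}^Dt_d
\]
observations that are certain to lie in that leaf. They can be replaced by a counter, and only $L\sum_dt_d$ observations remain. The losses at successive levels add rather than multiply, and no cut is ever estimated. For random blocks the $t_d$ can be taken to decay geometrically from order $\sqrt n$.

\section{Main results}\label{sec:main}

We first put this argument in a form that survives repeated merging and allows weighted points. We then state the bounds that follow from it.

\subsection{Peeling and decoding}\label{subsec:peel}

A \emph{core system} is a family of boxes
\[
C_\emptyset=\R^p,\qquad C_{v0}=\{x\in C_v:x[v]<a_v\},\qquad C_{v1}=\{x\in C_v:x[v]>b_v\},
\]
where $a_v\le b_v$. For a child $w$ of $v$, let $G_w=C_v\setminus C_w$, which is also a box. We use two systems, both determined by the unordered data.
\begin{itemize}
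\item The \emph{canonical cores} have $a_v=b_v=c_v$.
\item Let $\tau\ge1$ with $6D\tau<n/L$, and put $\rho_d=\lceil n2^{-d}+5\tau\rceil$. In the \emph{$\tau$-cores}, $a_v$ is the $\rho_{|v|+1}$th largest key in $X\cap C_v$ and $b_v$ is the $\rho_{|v|+1}$th smallest. Appendix \ref{ap:peel} checks that this is well defined.
\end{itemize}

A \emph{state} consists of a finite set $S$ of positively weighted \emph{live} points and a counter $f_\ell$ for each leaf. To \emph{retire} a live point to $\ell$ is to delete it and add its weight to $f_\ell$. Counters start at zero, and $f_v$ is the sum of the counters below $v$. Two states are merged by uniting their live sets and adding their counters.

Let $\mu$ be the measure given by the live weights. For the analysis, let $\nu$ be $\mu$ plus the weights of the retired points at their original positions. A state is \emph{sound} for a core system if every point retired to $\ell$ lies in $C_\ell$. Merging preserves soundness. In a sound state, a retired point lies in $G_w$ exactly when its leaf is below $\bar w$, so
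\begin{equation}\label{eq:sound}
\nu(G_w)=f_{\bar w}+\mu(G_w).
\end{equation}

To \emph{peel} a state with budgets $u_1,\dots,u_D$, set $K_\emptyset=S$ and, for $|v|=d-1$,
\begin{align*}
K_{v0}&=\big\{x\in K_v: f_{v1}+\mu\{y\in K_v:y[v]\ge x[v]\}>u_d\big\},\\
K_{v1}&=\big\{x\in K_v: f_{v0}+\mu\{y\in K_v:y[v]\le x[v]\}>u_d\big\}.
\end{align*}
If two sibling sets intersect, report failure. Otherwise retire all of $K_\ell$ to $\ell$, for every leaf $\ell$.

\begin{lemma}\label{lem:peel}
Suppose that a state is sound for a core system, that $u_d=m2^{-d}+t_d$, and that $\nu(G_w)\le u_{|w|}$ for all $w\ne\emptyset$.

(A) Peeling does not fail, and the resulting state is sound.

(B) The remaining live weight is at most $L\sum_{d=1}^Dt_d+L\,|m-\nu(\R^p)|$.
\end{lemma}

\begin{proof} See Appendix \ref{ap:peel}. \end{proof}

To \emph{decode} a state, work down from the root. Given $\hat R_v$, put $h_v=f_v+\mu(\hat R_v)$. Let $\hat c_v$ be the smallest key $c$ of a live point in $\hat R_v$ for which
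\begin{equation}\label{eq:decode}
f_{v0}+\mu\{x\in\hat R_v:x[v]\le c\}\ge h_v/2,
\end{equation}
and report failure if there is none.

\begin{lemma}\label{lem:decode}
(A) If $\nu$ is the counting measure of $X$, all weights are $1$, and the state is sound for the canonical cores, then decoding returns the canonical tree.

(B) Suppose that the state is sound for the $\tau$-cores and that all live weights are at most $\tau$. Suppose also that $\big|\nu(Q)-|X\cap Q|\big|\le\tau$ whenever $Q$ is one of the boxes $C_v$, $G_w$. Then decoding returns a tree with $|X\cap(\hat R_v\triangle R_v)|\le12D^2\tau$ for all $v$.
\end{lemma}

\begin{proof} See Appendix \ref{ap:peel}. \end{proof}

\subsection{Stochastic bounds on accuracy and size}\label{subsec:stoch}

From now on $n$, $D$ and $\delta\in(0,1/2]$ are known to all machines.

\begin{assumption}\label{as:exch}
The sequence $x_1,\dots,x_n$ is exchangeable, and the schedule is chosen independently of it.
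\end{assumption}

This includes i.i.d.\ observations from any law, under any partition of the index set fixed in advance. It also includes any fixed data set stored in random order.

\begin{theorem}\label{thm:exact}
In every dimension $p$ there is a deterministic one-pass construction whose summaries hold $L$ counters and at most
\[
27\,L\sqrt{n\log(3/\delta)}
\]
observations, with the following properties.

(A) For all data and all schedules, it either returns the canonical tree or reports failure.

(B) Under Assumption \ref{as:exch}, it returns the canonical tree with probability at least $1-\delta$.
\end{theorem}

\begin{proof} See Appendix \ref{ap:stoch}. \end{proof}

\begin{theorem}\label{thm:approx}
Let $L\le\sqrt n$ and $1\le\Delta\le\sqrt n$. There is a randomized one-pass construction whose summaries hold
\[
O_p\Big(\frac{L\sqrt n}{\Delta}\,D^3\log^{p+2}(n/\delta)\Big)
\]
observations and counters, with the following property. Under Assumption \ref{as:exch}, with probability at least $1-\delta$, it returns a tree with $|X\cap(\hat R_v\triangle R_v)|\le\Delta/2$ for all $v$. In particular, the imbalance is at most $\Delta$.
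\end{theorem}

\begin{proof} See Appendix \ref{ap:stoch}. \end{proof}

\subsection{Lower bounds}\label{subsec:lower}

In an \emph{$(s,\sigma)$-scheme}, the first $\lfloor n/2\rfloor$ observations and the remaining ones are summarized separately. Each summary is a list of at most $s$ observations from its half, together with a string of $\sigma<\infty$ bits. The output is computed from the two summaries. All steps may be arbitrary measurable maps and may use shared randomness. A one-pass construction of the kind above gives such a scheme, by taking a schedule that merges the two halves last.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\delta_0,n_0>0$ such that the following holds for $n\ge n_0$, $2\le L\le n$, every $p$ and every choice of keys. In each part, the scheme is required to work for i.i.d.\ observations from every absolutely continuous law on $(0,1)^p$.

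(A) Let $\delta\le\delta_0$ and let $q\ge8\log_2n$ be an integer. If an $(s,\sigma)$-scheme finds the first $q$ binary digits of all canonical cuts with probability at least $1-\delta$, then
\[
s+\sigma/q\ \ge\ c_0\min\big\{n,\ L\sqrt{n\log(1/\delta)}\big\}.
\]

(B) Let $1\le\Delta\le\sqrt n$. If an $(s,\sigma)$-scheme finds a tree of imbalance at most $\Delta$ with probability at least $1/2$, then, however large $\sigma$ is,
\[
s\ \ge\ c_0\,\frac{\min\{n,\ L\sqrt n\}}{D\Delta}.
\]
\end{theorem}

\begin{proof} See Appendix \ref{ap:lower}. \end{proof}

Letting $q\to\infty$ in (A) shows that Theorem \ref{thm:exact} is optimal up to an absolute constant, jointly in $n$, $L$ and $\delta\le\delta_0$, whenever its bound is below $n$. Taking $s=0$ gives the same lower bound on the number of $q$-bit words under any encoding.

\section{Constructing the tree from distributed data}\label{sec:algorithm}

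\paragraph{The exact construction.}
A single observation is a state with one live point of weight $1$. For a block of $m$ observations, merge the states of its two children and peel with budgets $m2^{-d}+t_d$, where
\begin{equation}\label{eq:budgets}
t_d=5\sqrt{n2^{-d}\lambda_d},\qquad\lambda_d=\log(3\cdot4^d/\delta).
\end{equation}
Report failure if more than $L\sum_dt_d$ points stay live.

For each internal node $v$, also keep up to two \emph{witnesses}. These are the point with the largest key $x[v]$ among those retired below $v0$, and the point with the smallest such key among those retired below $v1$. At the root of the schedule, decode. Accept the result if, at every internal $v$, the witnesses lie on their respective sides of $\hat c_v$ and $h_{v0}=\lceil h_v/2\rceil$. Otherwise report failure.

\paragraph{The compressed construction.}
We use the following result \citep[Theorem 1, with inclusion--exclusion]{Nikolov2017}, which is trivial for $p=1$. There is a number $1\le\beta=O_p(\log^{p-1/2}n)$ such that every set $S\subset\R^p$ of at most $n$ points has a coloring $\chi:S\to\{-1,1\}$ with $|\sum_{x\in S\cap Q}\chi(x)|\le\beta$ for all boxes $Q$.

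To \emph{halve} a set of equally weighted points is to keep one color class and double its weights. Repeated halving is the merge-and-reduce method \citep{CM1996}, and choosing the class at random in a mergeable summary is due to \citet{Agarwal2013}. Here we alternate halving with peeling, so that the weights need only grow like the square root of the block size.

If $\Delta<24D^2$, use the exact construction. Otherwise put
\begin{equation}\label{eq:params}
\tau=\frac{\Delta}{24D^2},\qquad\Lambda=2\log(2n/\delta),\qquad\theta=\frac{\tau}{\beta\Lambda\sqrt n}\le1.
\end{equation}
Let $\omega_j$ be the largest power of two not exceeding $\max\{1,\theta2^{j/2}\}$. Then $\omega_0=1$ and $\omega_j/\omega_{j-1}\in\{1,2\}$.

A \emph{packet} of level $j$ is a state that represents $2^j$ observations and whose live points have weight $\omega_j$. A single observation is a packet of level $0$. A summary has at most one packet at each level, and summaries are merged as in binary addition, with a fixed rule for carries. Two packets of level $j-1$ are combined as follows, where $m=2^j$.
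\begin{enumerate}
\item Merge the two states.
\item If $\omega_j=2\omega_{j-1}$, halve the live set, choosing the color class by a fair coin.
\item Peel with budgets $m2^{-d}+3\sqrt{m\Lambda}$. Report failure if more than $8LD\sqrt\Lambda/\theta$ points stay live.
\end{enumerate}
At the root of the schedule, merge the states of all the packets and decode.

\paragraph{Arbitrary data.}
Without Assumption \ref{as:exch}, even one exact median needs linear storage in a single pass \citep{MP1980}. Peeling does, however, extend the multi-pass selection bound of Munro and Paterson from one median to the whole tree. The number of passes does not depend on the depth.

\begin{theorem}\label{thm:passes}
Let $r\ge2$. For all data and all schedules, the canonical tree can be computed deterministically in $r$ passes, with summaries of size
\[
O_p\big(L\,(n/L)^{1/r}D\log^{p+3/2}n\big).
\]
After each pass but the last, at most $L$ boxes are broadcast to the machines and kept there.
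\end{theorem}

\begin{proof} See Appendix \ref{ap:passes}. \end{proof}

\section{Accuracy and scalability compared}\label{sec:performance}

Table \ref{tab:compare} collects the one-pass bounds. Its middle column gives the most direct comparison with \citet{CCW2022}. A summary larger than the tree itself by only logarithmic factors already has imbalance at most $\sqrt n$. When $L>\sqrt n$, Theorem \ref{thm:lower}(B) shows that the earlier bound $n/\Delta$ cannot be improved beyond logarithms. In fixed dimension, the optimal size is therefore $\min\{n,L\sqrt n\}/\Delta$ up to logarithmic factors, for all depths and all $1\le\Delta\le\sqrt n$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Imbalance $\Delta$ & Imbalance $\sqrt n$ & Exact tree\\
\midrule
Trigonometric sums & no rate given & -- & --\\
Approximation of all boxes & $n/\Delta$ & $\sqrt n$ & $n$\\
Theorems \ref{thm:exact} and \ref{thm:approx} & $L\sqrt n/\Delta$ & $L$ & $L\sqrt n$\\
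Lower bound (Theorem \ref{thm:lower}) & $L\sqrt n/\Delta$ & $L$ & $L\sqrt n$\\
\bottomrule
\end{tabular}
\caption{\label{tab:compare}Summary sizes for $L,\Delta\le\sqrt n$ and fixed $p$, without logarithmic factors.}
\end{table}

With linear-time selection, peeling $s$ live points takes $O(Ds+L)$ operations. In the exact construction a machine may postpone peeling until its live set reaches twice the permitted size, because the proof applies whichever blocks are peeled. The map step then costs $O(D)$ operations per observation, as a serial construction does. Theorems \ref{thm:approx} and \ref{thm:passes} are statements about storage. For fixed $p$, the colorings they need can be found in randomized polynomial time at the cost of a further factor $\sqrt{\log n}$ in $\beta$ \citep{BG2017}.

\section{Discussion}\label{sec:disc}

For exchangeable data, the dependence between the levels of a $k$-d tree does not prevent its exact construction in one pass, and we have determined the summary size that this requires. The sums of \citet{CCW2022} keep two advantages, which they share with approximations of all boxes. They are unaffected if the data are placed on machines according to their values, and they allow the keys to be chosen after the pass. If the placement is in doubt, Theorem \ref{thm:exact}(A) ensures that no wrong tree is returned, and Theorem \ref{thm:passes} can be used after a failure.

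We have not optimized constants or run simulations, and a polylogarithmic gap remains between Theorems \ref{thm:approx} and \ref{thm:lower}(B). The laws used in the lower bounds lie close to the diagonal of the cube. We do not know the optimal size for smooth densities bounded away from zero when $p\ge2$.

\appendix

\section{Proofs of results from section \ref{subsec:peel}}\label{ap:peel}

\subsection{Proof of Lemma \ref{lem:peel}}

\begin{proof}
(A) We show by induction that $K_v\subseteq C_v$. Suppose this holds at a node $v$ of depth $d-1$, and let $x\in K_v\cap G_{v0}$. Every $y\in K_v$ with $y[v]\ge x[v]$ also lies in $G_{v0}$. By \eqref{eq:sound},
\[
f_{v1}+\mu\{y\in K_v:y[v]\ge x[v]\}\le\nu(G_{v0})\le u_d,
\]
so $x\notin K_{v0}$. Hence $K_{v0}\subseteq C_{v0}$, and by symmetry $K_{v1}\subseteq C_{v1}$. Sibling cores are disjoint, and (A) follows.

(B) Let $g_v=f_v+\mu(K_v)$, computed before any point is retired. We claim that $f_{v1}+\mu(K_v\setminus K_{v0})\le u_d$. If $K_v\setminus K_{v0}$ is empty, this follows from \eqref{eq:sound}. Otherwise, apply the definition of $K_{v0}$ to the point of $K_v\setminus K_{v0}$ with the smallest key. Thus $g_{v0}\ge g_v-u_d$, and likewise $g_{v1}\ge g_v-u_d$. Write $m'=\nu(\R^p)=g_\emptyset$. Every leaf satisfies $g_\ell\ge m'-m+m/L-\sum_dt_d$. The weight left live is
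\[
m'-\sum_\ell g_\ell\le(L-1)(m-m')+L\sum_dt_d.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:decode}}

\begin{proof}
(A) Since $C_\ell\subseteq R_\ell$, each $f_w$ is the number of retired points in $R_w$. Suppose inductively that $\hat R_v=R_v$, so that $h_v=n_v$. The observation in $R_v$ with key $c_v$ lies in no $C_\ell$, so it is live. At $c=c_v$ the left side of \eqref{eq:decode} equals $\lceil n_v/2\rceil$. At any smaller key it is at most $\lceil n_v/2\rceil-1<n_v/2$. Hence $\hat c_v=c_v$.

(B) Each step in the definition of the $\tau$-cores removes exactly $\rho_d$ observations. Thus, for $|w|=d\ge1$,
\begin{equation}\label{eq:cores}
|X\cap G_w|=\rho_d,\qquad n2^{-d}-6d\tau\le|X\cap C_w|\le n2^{-d}-5d\tau.
\end{equation}
Inductively, these bounds and $6D\tau<n/L$ give $\rho_d<|X\cap C_v|<2\rho_d$ for $|v|=d-1$. So $a_v$ and $b_v$ exist and $a_v\le b_v$.

We prove by induction that
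\[
C_v\subseteq\hat R_v\qquad\text{and}\qquad|h_v-n2^{-|v|}|\le2\tau.
\]
Both hold at the root. Suppose they hold at a node $v$ of depth $d-1$. For either child $w$, soundness and \eqref{eq:cores} give
\[
f_w\le\nu(C_w)\le n2^{-d}-4\tau<h_v/2.
\]
Therefore $f_{v0}<h_v/2<h_v-f_{v1}=f_{v0}+\mu(\hat R_v)$. The cut $\hat c_v$ exists, and the left side of \eqref{eq:decode} overshoots by at most one live weight. It follows that $|h_w-h_v/2|\le\tau$, and so $|h_w-n2^{-d}|\le2\tau$.

If $\hat c_v<a_v$, then $G_{v0}\subseteq\hat R_{v1}$, and \eqref{eq:sound} gives
\[
h_{v1}\ge\nu(G_{v0})\ge\rho_d-\tau\ge n2^{-d}+4\tau,
\]
a contradiction. If $\hat c_v\ge b_v$, then $G_{v1}\subseteq\hat R_{v0}$, with the same contradiction. Hence $a_v\le\hat c_v<b_v$, and $C_w\subseteq\hat R_w$ for both children.

The state in which all of $X$ is live with weight $1$ also satisfies the hypotheses, and it decodes to the canonical tree. So $C_w\subseteq R_w\cap\hat R_w$ for all $w$. Let $|v|=d\ge1$. A point of $\hat R_v\triangle R_v$ lies neither in $C_v$ nor in $C_{\bar w}$ for any nonempty prefix $w$ of $v$. These $d+1$ boxes are disjoint. By \eqref{eq:cores}, they contain at least $n-6\tau(d+\sum_{i=1}^di)\ge n-12D^2\tau$ observations.
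\end{proof}

\section{Proofs of results from section \ref{subsec:stoch}}\label{ap:stoch}

Under Assumption \ref{as:exch} we condition on the schedule and on the unordered data. This fixes all canonical cells and cores, and leaves the order of the observations uniformly random.

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
We have $\lambda_d\le(d+1)\log(3/\delta)$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{d\ge1}\sqrt{(d+1)2^{-d}}\Big)^2\le\sum_{d\ge1}(d+1)(2/3)^d\sum_{d\ge1}(3/4)^d=24.
\]
Hence $L\sum_dt_d\le25L\sqrt{n\log(3/\delta)}$. There are fewer than $2L$ witnesses, which gives the stated size.

(A) If the final checks succeed, every point retired to $\ell$ lies in $\hat R_\ell$, so $h_v=\hat n_v$ for all $v$. Each cut is then the key of an observation in its cell and satisfies $\hat n_{v0}=\lceil\hat n_v/2\rceil$. This characterizes the canonical tree.

(B) Let $A$ be a uniformly random subset of $\{1,\dots,n\}$ of size $a$, and put
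\[
Y=\max_{k\le n}\big||A\cap\{1,\dots,k\}|-ka/n\big|.
\]
We first show that
\begin{equation}\label{eq:dkw}
\Pr(Y>\sqrt{a\lambda})\le3e^{-\lambda}\qquad(\lambda>0).
\end{equation}
Let $Y'$ be the same statistic for $a$ draws with replacement, counted with multiplicity. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart1990} states that $\Pr(Y'>t)\le2e^{-2t^2/a}$, whence $E\,e^{Y'^2/a}\le3$. We pass to $Y$ by the convex comparison of \citet{Hoeffding1963}. Extend the set of distinct draws uniformly at random to a set of size $a$. This set is distributed as $A$, and given it, each of its elements has expected multiplicity $1$ by symmetry. Since $e^{Y'^2/a}$ is a convex function of the multiplicities, Jensen's inequality gives $E\,e^{Y^2/a}\le3$. Markov's inequality yields \eqref{eq:dkw}.

For every $w\ne\emptyset$, apply \eqref{eq:dkw} to $\{i:x_i\in R_w\}$ with $\lambda=\lambda_{|w|}$, listing the indices in the left-to-right order of the schedule. The total failure probability is at most $\sum_d2^d\cdot3e^{-\lambda_d}\le\delta$. Every block is an interval in this order. So, outside the failure event, every block $B$ of size $m$ satisfies
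\[
|B\cap R_w|\le mn_w/n+2\sqrt{n_w\lambda_{|w|}}\qquad\text{for all }w\ne\emptyset.
\]
For the canonical cores, $G_w$ contains at most one observation outside $R_{\bar w}$. With $d=|w|$, we have $n_{\bar w}\le n2^{-d}+1\le2n2^{-d}$, and therefore
\[
|B\cap G_w|\le m2^{-d}+2+2\sqrt{2n2^{-d}\lambda_d}\le m2^{-d}+t_d.
\]
The measure $\nu$ of the state of $B$ is the counting measure of $B$. By Lemma \ref{lem:peel} and induction along the schedule, every state is sound and no failure is reported during merging. By Lemma \ref{lem:decode}(A), decoding returns the canonical tree. Soundness implies that the final checks succeed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
For $\Delta<24D^2$ the claim follows from Theorem \ref{thm:exact}. Otherwise, \eqref{eq:params} gives $\tau\ge1$ and $6D\tau<\sqrt n\le n/L$, so the $\tau$-cores are defined. A summary has at most $1+\log_2n\le\Lambda$ packets. Each has $L$ counters and at most
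\[
8LD\sqrt\Lambda/\theta=192\,\beta D^3\Lambda^{3/2}L\sqrt n/\Delta
\]
live points. This gives the stated size.

Let $\mathcal Q$ be the family of the at most $4n$ boxes $C_v$, $G_w$ of the $\tau$-cores. Fewer than $2n$ packets are ever formed, and their index sets are determined by the schedule. Let $B$ be the set of $m$ observations represented by a packet, and let $Q\in\mathcal Q$. Hoeffding's inequality for sampling without replacement \citep{Hoeffding1963} shows that
\begin{equation}\label{eq:sampling}
\big||B\cap Q|-m|X\cap Q|/n\big|\le\sqrt{m\Lambda}
\end{equation}
fails with probability at most $2e^{-2\Lambda}$.

Next condition on the order of the data too, and carry out the operations in a fixed sequence consistent with the schedule. Merging adds the measures $\nu$, and peeling leaves $\nu$ unchanged. A halving at level $j$ changes $\nu(Q)$ by
\[
\xi\,\omega_{j-1}\sum_{x\in S\cap Q}\chi(x),
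\]
where $\xi$ is a fresh uniform sign. Define these increments to be zero once a failure has been reported. They are martingale differences. A halving occurs only when $2\omega_{j-1}=\omega_j\le\theta2^{j/2}$, so the increments at level $j$ are bounded by $\theta\beta2^{j/2}/2$.

Let $B$ be as above, or let $B=X$ and $m=n$. Let $Z_B(Q)$ be the sum of the increments over all packets contained in $B$. At most $m2^{-j}$ of these packets have level $j$, so the squared bounds on the increments sum to at most $m\theta^2\beta^2\Lambda/4$. By Azuma's inequality,
\begin{equation}\label{eq:halving}
|Z_B(Q)|\le\theta\beta\Lambda\sqrt m=\tau\sqrt{m/n}
\end{equation}
fails with probability at most $2e^{-2\Lambda}$. Thus all instances of \eqref{eq:sampling} and \eqref{eq:halving} hold except with probability $32n^2e^{-2\Lambda}\le\delta$. Assume that they do.

We show by induction that all packets are sound and that no failure is reported. Halving does not affect soundness. Just before a packet is peeled, we have $\nu(Q)=|B\cap Q|+Z_B(Q)$. Since $6\tau\le\sqrt n$, it follows that $|m-\nu(\R^p)|\le\sqrt m$ and, for $|w|=d$,
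\[
\nu(G_w)\le m2^{-d}+6\tau m/n+\sqrt{m\Lambda}+\tau\sqrt{m/n}\le m2^{-d}+3\sqrt{m\Lambda}.
\]
By Lemma \ref{lem:peel}, the peeled packet is sound and has live weight at most $4LD\sqrt{m\Lambda}$. As $\omega_j\ge\theta\sqrt m/2$, it has at most $8LD\sqrt\Lambda/\theta$ live points. This completes the induction.

The final state is sound, and its weights are at most $\max\{1,\theta\sqrt n\}\le\tau$. By \eqref{eq:halving} with $B=X$, Lemma \ref{lem:decode}(B) applies and gives $|X\cap(\hat R_v\triangle R_v)|\le12D^2\tau=\Delta/2$. The imbalance at $v$ is $|\hat n_{v0}-\hat n_{v1}|/2\le(1+\Delta)/2\le\Delta$.
\end{proof}

\section{Proofs of results from section \ref{subsec:lower}}\label{ap:lower}

Write $m=\lfloor n/2\rfloor$ and $m'=n-m$. Let $U_i$ be uniform on $(0,1)$ and $V_i$ uniform on $(0,1)^p$, all independent. We use the data
\begin{equation}\label{eq:hard}
x_i=(1-\gamma)\,\psi(U_i)\,(1,\dots,1)+\gamma V_i,
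\end{equation}
where $\psi:(0,1)\to(0,1)$ is strictly increasing. Their law is absolutely continuous for every $\gamma\in(0,1)$. As $\gamma\to0$, the probability that every coordinate orders the observations as the $U_i$ do tends to one. Ranks below refer to the $U_i$, whose order statistics are $U_{(1)}<\dots<U_{(n)}$. We take $n_0$ large and $\delta_0$ small as needed.

\subsection{Proof of Theorem \ref{thm:lower}(A)}

\begin{proof}
We show that the first summary must carry information about each of many observations that could become a cut. Put $\lambda=\log(1/\delta)$ and $W=\lfloor\min\{\sqrt{n\lambda},n\}/100\rfloor$. We may assume that $W\ge10\sqrt n$.

Take $\psi$ to be the identity. Choose $\gamma$ so small that, with probability at least $1-\delta$, the orders agree and every coordinate of each $x_i$ has the same first $q$ digits as $U_i$. The ranks of the canonical cuts are then the partial sums of the leaf counts. These are fixed numbers that include $\lceil n/2\rceil$ and have gaps of at most $2n/L$. Choose greedily a set $\mathcal R$ of them in $[n/4,3n/4]$, pairwise at least $5W$ apart, with $|\mathcal R|=\Omega(\min\{L,n/W\})$. Let $F$ be the event that, for some $r\in\mathcal R$, the digits reported for the corresponding cut are not those of $U_{(r)}$. Then $\Pr(F)\le2\delta$.

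Put $q_1=\lceil q/2\rceil$ and $q_2=q-q_1$. Let $Z$ consist of the shared randomness and, for $i\le m$, of $V_i$ and all digits of $U_i$ except those in positions $q_1+1,\dots,q$. Let $z_1\le\dots\le z_m$ be the values $U_1,\dots,U_m$ truncated to $q_1$ digits and sorted. We have $2^{-q_1}\le n^{-4}$. By this and the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $3/4$ the $z_k$ are distinct and satisfy $|z_k-k/m|\le3/\sqrt n$. Fix such a value of $Z$ with $\Pr(F\mid Z)\le4\delta$, and condition on it from now on.

Let $Y_k$ be the $q_2$ omitted digits belonging to $z_k$. The $Y_k$ are uniform, and are independent of each other and of the second half of the data. The first summary $M$ is a function of them. It is specified by its bit string and by the indices and omitted digits of its listed observations. So it takes at most $2^\sigma(n2^{q_2})^s\le2^{\sigma+sq}$ values.

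For $r\in\mathcal R$, let $J_r=\{k\in\mathbb Z:|k-r/2|\le W\}$. These sets are disjoint and have at least $2W$ elements each. For $k\in J_r$, let $E_k$ be the event that exactly $j=r-k$ of $U_{m+1},\dots,U_n$ are below $z_k$ and none lies in $[z_k,z_k+2^{-q_1})$. On $E_k$, the $k$th smallest observation of the first half has rank $r$. Hence the events $E_k$ with $k\in J_r$ are disjoint.

We have $z_k\in[1/8,7/8]$ and $|j-m'z_k|\le2W+\tfrac32\sqrt n+1\le3W$. Stirling's bound on binomial coefficients \citep[Lemma 17.5.1]{CT2006}, together with the bound on relative entropy by the $\chi^2$ divergence, gives
\[
\Pr\big(\mathrm{Bin}(m',z_k)=j\big)\ge\frac1{\sqrt{2m'}}\exp\Big(-\frac{(j-m'z_k)^2}{m'z_k(1-z_k)}\Big)\ge\frac{e^{-180W^2/n}}{\sqrt{n+1}}\ge\sqrt{\frac{\delta}{n+1}}.
\]
Requiring the short interval to be empty multiplies this by at least $(1-8n^{-4})^n\ge1/2$. So $\Pr(E_k)\ge\frac13\sqrt{\delta/n}$, and
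\[
\sum_{k\in J_r}\Pr(F\mid E_k)\le12\sqrt{n\delta}\le W/2.
\]
At least $W$ indices $k\in J_r$ therefore have $\Pr(F\mid E_k)\le1/2$.

For such $k$, we can guess $Y_k$ from $M$ with probability at least $1/2$: draw the second half of the data conditionally on $E_k$, and run the scheme. Fano's inequality gives $I(Y_k;M)\ge q_2/2-1$ bits. Since the $Y_k$ are independent,
\[
\sigma+sq\ge\sum_kI(Y_k;M)\ge|\mathcal R|\,W\,(q_2/2-1)=\Omega\big(q\min\{n,L\sqrt{n\lambda}\}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}(B)}

\begin{proof}
We hide the data in short random intervals, so that a good cut can be found only by listing an observation near it. Put $h=\lceil D\Delta\rceil+2$, $H=100h$ and $\zeta=20h/n$. We may assume that $H\le n/20$.

Divide $(0,1)$ into at most $n$ \emph{pieces} by a uniformly shifted grid of spacing $\zeta$. Let $\psi$ map the $k$th piece affinely onto an interval $I_k$, chosen uniformly and independently from the $T$ equal subintervals of $((k-1)/n,k/n)$. Take $T=300L\cdot4^\sigma(n+1)^{2s}$. Then take $\gamma<1/(nT)$ so small that the orders in \eqref{eq:hard} agree with probability at least $0.99$. The scheme succeeds with probability at least $1/2$ for each $\psi$, and hence for this random $\psi$.

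Choose a set $\mathcal R$ of numbers of the form $\lfloor jn/L\rfloor$ in $[n/4,3n/4]$, pairwise at least $\sqrt n$ apart, with $|\mathcal R|=\Omega(\min\{L,\sqrt n\})$. Say that $r\in\mathcal R$ is \emph{hit} if some listed observation has $U_i\in[1/8,7/8]$ and rank within $H$ of $r$. We claim that each $r=\lfloor jn/L\rfloor\in\mathcal R$ is hit with probability at least $1/3$.

Let $N_j$ be the number of observations in the first $j$ leaves of the output. If the imbalance is at most $\Delta$, an internal node spanning leaves $j_1+1,\dots,j_2$ satisfies $|N_{(j_1+j_2)/2}-(N_{j_1}+N_{j_2})/2|\le\Delta$. Induction on depth gives $|N_j-jn/L|\le D\Delta$. If the orders also agree, the observations of ranks $N_j$ and $N_j+1$ lie in different leaves, so some cut lies between their keys. Both ranks are in $[r-h,r+h]$.

Let piece $k$ contain $U_{(r)}$. The interval $[U_{(r-h)},U_{(r+h)}]$ has expected length $2h/(n+1)$, so it meets the grid with probability at most $0.1$. Hence, with probability at least $0.39$, some cut lies within $\gamma$ of $I_k$.

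Condition on everything except $I_k$. As long as no observation from piece $k$ is listed, the pair of summaries takes at most $4^\sigma(n+1)^{2s}$ values. Each value produces fewer than $L$ cuts, and each cut is within $\gamma$ of at most three of the $T$ candidates for $I_k$. So the probability that a cut is within $\gamma$ of $I_k$, although no observation from piece $k$ is listed, is at most $0.01$. With probability at least $0.38$, therefore, some listed observation has $|U_i-U_{(r)}|\le\zeta$.

The spacings $U_{(r+H)}-U_{(r)}$ and $U_{(r)}-U_{(r-H)}$ have mean $H/(n+1)\ge2\zeta$ and variance at most $H/(n+1)^2$. By Chebyshev's inequality, both exceed $\zeta$ except with probability $8/H<0.03$. Moreover, all $U_i$ of rank between $n/5$ and $4n/5$ lie in $[1/8,7/8]$ except with probability $0.01$. The claim follows.

We now bound the expected number of hits from above. Condition on $\psi$, the shared randomness and one half of the data, which fixes the list for that half. A listed observation with $U_i\in[1/8,7/8]$ has rank equal to a constant plus a binomial variable, with parameters $U_i$ and $m$ or $m'$. The mass function $\pi$ of this rank is unimodal, with $\max\pi=O(n^{-1/2})$. For every integer $t$,
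\[
\sum_{r\in\mathcal R}\pi(r+t)\le2\max\pi+n^{-1/2}.
\]
Indeed, apart from the term nearest the mode on each side, every term is at most the average of $\pi$ over $\lceil\sqrt n\,\rceil$ consecutive integers running from it towards the mode, and these runs are disjoint. Summing over $|t|\le H$ and over the at most $2s$ listed observations gives $|\mathcal R|/3=O(sH/\sqrt n)$. Since $H=O(D\Delta)$, this is the stated bound.
\end{proof}

\section{Proof of Theorem \ref{thm:passes}}\label{ap:passes}

\begin{proof}
Put $\alpha=(n/L)^{1/r}$, $\eta=1/(8LD\alpha)$ and $\kappa=\lceil\beta(1+\log_2n)/\eta\rceil$. We recall the deterministic merge-and-reduce summary of a set $A\subseteq X$. Points start with weight $1$. Whenever a summary contains at least $\kappa$ points of weight $2^j$, halve them and keep the smaller color class. The total weight never increases, so there are at most $|A|/(2^j\kappa)$ halvings at weight $2^j$. Each changes the weight of a box by at most $2^j\beta$. The summaries thus hold at most $\kappa(1+\log_2n)$ points, which is within the stated size, and the final measure $\mu$ satisfies
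\begin{equation}\label{eq:mr}
\big|\mu(Q)-|A\cap Q|\big|\le\eta|A|\qquad\text{for all boxes }Q.
\end{equation}

We maintain a list of boxes labeled by leaves, each contained in the canonical core $C_\ell$ of its label. The list starts empty. During a pass, an observation lying in a listed box is retired to the label of that box. Let $A$ be the set of the other observations.

In each of the first $r-1$ passes, summarize $A$ as above. The final state is sound. By \eqref{eq:mr}, it satisfies $|n-\nu(\R^p)|\le\eta|A|$ and $\nu(G_w)\le n2^{-|w|}+2+\eta|A|$. Compute the peeling sets $K_\ell$ with these budgets, and add the bounding box $Q_\ell$ of each $K_\ell$ to the list. By Lemma \ref{lem:peel}(A), $K_\ell$ lies in the box $C_\ell$, and hence so does $Q_\ell$. By \eqref{eq:mr} and Lemma \ref{lem:peel}(B), the set $A'$ for the next pass satisfies
\begin{align*}
|A'|=|A|-\sum_\ell|A\cap Q_\ell|&\le\mu(\R^p)-\sum_\ell\mu(K_\ell)+(L+1)\eta|A|\\
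&\le2LD+4LD\eta|A|=2LD+\frac{|A|}{2\alpha}.
\end{align*}
In the last pass, therefore, $|A|\le4LD+n/\alpha^{r-1}=4LD+L\alpha$. Keep all of $A$ live with weight $1$, and apply Lemma \ref{lem:decode}(A).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2013)]{Agarwal2013}
P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 38(4):26, 2013.

\bibitem[Agarwal et~al.(2016)]{Agarwal2016}
P.~K. Agarwal, K.~Fox, K.~Munagala, and A.~Nath. Parallel algorithms for constructing range and nearest-neighbor searching data structures. In \emph{Proc. PODS}, 2016.

\bibitem[Bagchi et~al.(2007)]{Bagchi2007}
A.~Bagchi, A.~Chaudhary, D.~Eppstein, and M.~T. Goodrich. Deterministic sampling and range counting in geometric data streams. \emph{ACM Trans. Algorithms}, 3(2), 2007.

\bibitem[Bansal and Garg(2017)]{BG2017}
N.~Bansal and S.~Garg. Algorithmic discrepancy beyond partial coloring. In \emph{Proc. STOC}, 2017.

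\bibitem[Bentley(1975)]{Bentley1975}
J.~L. Bentley. Multidimensional binary search trees used for associative searching. \emph{Commun. ACM}, 18:509--517, 1975.

\bibitem[Brown(2015)]{Brown2015}
R.~A. Brown. Building a balanced $k$-d tree with MapReduce. arXiv:1512.06389, 2015.

\bibitem[Chakravorty et~al.(2022)]{CCW2022}
A.~Chakravorty, W.~S. Cleveland, and P.~J. Wolfe. Scalable $k$-d trees for distributed data. arXiv:2201.08288, 2022.

\bibitem[Chazelle and Matou\v{s}ek(1996)]{CM1996}
B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 21:579--597, 1996.

\bibitem[Cover and Thomas(2006)]{CT2006}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Floyd and Rivest(1975)]{FR1975}
R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. \emph{Commun. ACM}, 18:165--172, 1975.

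\bibitem[Gehrke et~al.(1999)]{Gehrke1999}
J.~Gehrke, V.~Ganti, R.~Ramakrishnan, and W.-Y. Loh. BOAT---optimistic decision tree construction. In \emph{Proc. SIGMOD}, 1999.

\bibitem[Guha and McGregor(2009)]{GM2009}
S.~Guha and A.~McGregor. Stream order and order statistics: quantile estimation in random-order streams. \emph{SIAM J. Comput.}, 38:2044--2059, 2009.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Karnin et~al.(2016)]{KLL2016}
Z.~Karnin, K.~Lang, and E.~Liberty. Optimal quantile approximation in streams. In \emph{Proc. FOCS}, 2016.

\bibitem[Lei(2026)]{Lei2026}
Y.~Lei. Tusn\'ady's problem and online two-sample thinning. arXiv:2611.08455, 2026.

\bibitem[Massart(1990)]{Massart1990}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

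\bibitem[McGregor and Valiant(2012)]{MV2012}
A.~McGregor and P.~Valiant. The shifting sands algorithm. In \emph{Proc. SODA}, 2012.

\bibitem[Men et~al.(2025)]{Men2025}
Z.~Men, Z.~Shen, Y.~Gu, and Y.~Sun. Parallel $k$d-tree with batch updates. In \emph{Proc. SIGMOD}, 2025. arXiv:2411.09275.

\bibitem[Munro and Paterson(1980)]{MP1980}
J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.}, 12:315--323, 1980.

\bibitem[Nikolov(2017)]{Nikolov2017}
A.~Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika}, 63(3), 2017. arXiv:1701.05532.

\bibitem[Wei(2026)]{Wei2026}
Z.~Wei. Tight bounds for Tusn\'ady's problem in the plane. arXiv:2610.08130, 2026.

\bibitem[Wengiel(2026)]{Wengiel2026}
N.~Wengiel. Resolving Tusn\'ady's problem. arXiv:2611.06998, 2026.

\end{thebibliography}

\end{document}
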